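# On a Reformulation that Makes Kelley's Cutting Plane Algorithm Polynomial for Mixed-Integer Convex Programs in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serrano, Schwarz and Gleixner [20] showed that the extended supporting hyperplane algorithm is Kelley's cutting plane algorithm run on the gauge of the feasible set. We ask which representation of that set leads to few mixed-integer linear relaxations. The gauge does not: on a family of integer second-order cone programs in seven variables, the supporting hyperplane algorithm needs exponentially many iterations for every interior point, while Kelley's algorithm on the original constraints needs linearly many. Our main result is that every convex body has a representation on which Kelley's algorithm, with lexicographic tie-breaking, reaches accuracy $\epsilon$ in a number of iterations polynomial in $\log(1/\epsilon)$ when the dimension is fixed. Neither the representation nor the bound depends on the objective, the linear constraints, or the ranges of the integer variables. Cuts with such a guarantee can also be obtained from one line search and one gradient of a self-concordant barrier.

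## 1 Introduction

We consider mixed-integer convex programs (MICPs) written as

$$\min\{c^Tx : x\in C\cap P\cap M\},\qquad M=\mathbb Z^p\times\mathbb R^{n-p}. \tag{1}$$

Here $P$ is a polytope and $C$ is a convex body, that is, a compact convex set with nonempty interior.

Suppose that $C$ is described by convex constraints $g_j(x)\le0$. Kelley's algorithm [14], extended to MICPs in [22], starts from the mixed-integer linear program (MILP) obtained by dropping $C$. For each constraint violated by the optimal solution $\bar x$, it adds the *gradient cut*

$$g_j(\bar x)+\nabla g_j(\bar x)^T(x-\bar x)\le0$$

and solves the MILP again. The *extended supporting hyperplane algorithm* (ESH) of Veinott [21] and Kronqvist et al. [15] fixes an interior point $x_0$ of $C$. It finds the point $\hat x$ where the segment $[x_0,\bar x]$ leaves $C$ and linearizes the constraints active at $\hat x$.

Serrano et al. [20] proved that the difference between these methods is a change of representation. If $x_0=0$, then ESH is Kelley's algorithm for the constraint $\varphi_C(x)\le1$, where

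$$\varphi_C(x)=\max_{a\in C^\circ}a^Tx,\qquad C^\circ=\{a: a^Tx\le1\text{ for all }x\in C\}$$

are the gauge and the polar of $C$. The gauge is attractive because its gradient cuts support $C$. The cost of either algorithm, however, lies mostly in the MILPs. This raises the question of which representation keeps their number small.

We first show that the gauge does not. On explicit problems with seven variables and encoding length $O(\log N)$, ESH solves at least $2N$ MILPs, whatever the interior point (Theorem 2). Kelley's algorithm on the original constraints solves $O(\log N)$ of them (Proposition 3).

We then replace the maximum in the gauge by an average:

$$\psi_C(x)=\frac1{\operatorname{vol}C^\circ}\int_{C^\circ}\max\{a^Tx-1,0\}\,da. \tag{2}$$

This function is convex and differentiable, and $C=\{x:\psi_C(x)\le0\}$. Its gradient cut at $\bar x$ is the average of all valid inequalities $a^Tx\le1$ that $\bar x$ violates.

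**Example 1.** Let $C=[-1,1]^2$ and $\bar x=(2,2)$. From $x_0=0$, ESH finds the facets $x_1\le1$ and $x_2\le1$. The violated valid inequalities form the rectangle $\frac12<a_1+a_2\le1$, $|a_1-a_2|\le1$, whose centroid is $(\frac38,\frac38)$. The gradient cut of $\psi_C$ is therefore $x_1+x_2\le\frac83$, which does not touch $C$. ∎

These weaker cuts have a much better worst case. Our main result (Theorem 11 and Corollary 12) is that Kelley's algorithm applied to $\psi_C$ solves (1) to accuracy $\epsilon$ with

$$O_n\!\left(\log^{h}\frac{4\alpha}{\epsilon}\right)\text{ MILPs},\qquad h=2^p(n-p+1)-1.$$

The number $\alpha$ measures the asymmetry of $C$ about the origin, and it is at most $n$ if the origin is the centroid. No smoothness, curvature or mixed-integer feasibility is assumed. We require only that ties between optimal solutions be broken lexicographically. Some rule for ties is necessary (Remark 13).

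**Overview of the paper.** Section 2 discusses earlier work. Section 3 contains the lower bound for ESH. Section 4 introduces *central cuts*, which include the gradient cuts of $\psi_C$, and Section 5 bounds the number of iterations with such cuts. Section 6 obtains central cuts from a small change to the ESH line search. Section 7 concludes.

**Notation and definitions.** Outside Section 3 we assume that $0$ is an interior point of $C$. This amounts to a translation. Afterwards $M$ is a translate of $\mathbb Z^p\times\mathbb R^{n-p}$, which affects none of our arguments. We set

$$\alpha=\max_{x\in C}\varphi_C(-x)\ge1.$$

If $C$ lies between the balls of radii $r$ and $R$ about the origin, then $\alpha\le R/r$. We identify $a\in C^\circ$ with the cut $a^Tx\le1$, and say that $a$ *cuts off* $y$ if $a^Ty>1$.

We write $x\preceq y$ if $(c^Tx,x_1,\dots,x_n)$ is lexicographically at most $(c^Ty,y_1,\dots,y_n)$. Each set $\{x:x\preceq y\}$ is convex, and each nonempty compact set has a unique $\preceq$-least point.

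## 2 Literature review

The convergence proofs for Kelley's algorithm and ESH [14, 15, 21, 22] rest on compactness. Their usual quantitative form is a packing argument, which gives a bound of order $(1/\epsilon)^n$; see, for instance, [5]. For the outer approximation algorithm of Duran and Grossmann [9], the standard bound is the number of integer assignments. Both bounds are exponential in the encoding length even when $n$ is fixed. We know of no earlier polynomial bound for Kelley's algorithm, on any representation, that covers general convex sets and integer variables.

The classical lower bounds let the dimension grow. Nesterov [18, Section 3.3.2] presents a continuous problem on which Kelley's algorithm is exponential in $n$. Hijazi et al. [12] give a binary problem on which every outer approximation in the original space needs $2^n$ cuts. Extended formulations can remove the latter obstacle when the constraints have suitable structure [12, 17]. In Section 3 the dimension is fixed and few cuts suffice, but ESH does not find them.

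MICPs in fixed dimension are known to be tractable by other methods, which go back to Lenstra [16]; see [3, 11]. Closest to our setting are the algorithms of Oertel et al. [19] and of Basu and Oertel [4]. They query points that lie deep inside a localization set, and [19] finds such points by solving MILPs. Clarkson [7] solves integer programs through small relaxations, using a Helly-type theorem and weights that record past violations. In our result the query point is the optimum of the current relaxation, and the cut depends only on that point and on $C$.

Selecting cuts from a polar set is also well established, usually with the aim of finding an extreme point [8]. Zakeri et al. [23] obtain non-extreme Benders cuts by stopping an interior point method early, and they prove convergence. Our cuts in Section 6 are of a similar kind. Lemmas 7 and 8 adapt ideas from the theory of caps and Macbeath regions [1, 10].

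## 3 Problems on which supporting hyperplanes are slow

The idea is to let a binary variable split the problem into two sides, each containing a parabola. A cut generated on one side has a small effect on the other side. This effect is too small to influence which constraint the line search meets, but it forces the next optimum onto the next integer point of the other parabola. Two more binary variables duplicate the construction, so that no interior point is useful for both copies.

Let $N\ge2$ be an integer, $\kappa=1/(4N^2)$ and $\Lambda=80N^4$. The variables are $z,s_0,t_0,s_1,t_1,w_1,w_2$, all integer. We abbreviate $z_0=1-z$ and $z_1=z$. The polytope $P$ is given by

$$0\le z\le1,\qquad w_1,w_2\le1,\qquad w_1+w_2\ge1,$$

$$s_i\ge0,\qquad 0\le t_i\le N^2z_i,\qquad t_i\ge2Ns_i-N^2z_i\qquad(i=0,1).$$

In particular, $s_i\le Nz_i$ on $P$. For $i\in\{0,1\}$ and $\theta\in\mathbb R$, define the affine function

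$$\ell_{i,\theta}(x)=2\theta s_i-t_i-\left(\theta^2-\tfrac12\right)z_i+\kappa\Big(t_{1-i}-\big((\theta-i)^2+\tfrac12\big)z_{1-i}\Big).$$

For $x\in P$, this is a concave quadratic in $\theta$. Its maximizer and maximum are

$$\theta_i(x)=\frac{s_i+i\kappa z_{1-i}}{z_i+\kappa z_{1-i}}\in[0,N],\qquad g_i(x)=\frac{(s_i+i\kappa z_{1-i})^2}{z_i+\kappa z_{1-i}}+\ell_{i,0}(x).$$

The function $g_i$ is convex and differentiable near $P$, and its linearization at $x$ is $\ell_{i,\theta_i(x)}$. The bounds defining $P$ give

$$|\ell_{i,\theta}(x)|\le2N^2\quad\text{and}\quad|g_i(x)|\le2N^2\qquad(x\in P,\ 0\le\theta\le N). \tag{3}$$

Let

$$C=\{x\in P: g_i(x)\le\Lambda w_r\text{ for } i\in\{0,1\},\ r\in\{1,2\}\}.$$

These are four rotated second-order cone constraints, and $C$ has nonempty interior by (3). The problem is

$$\min\{z-2(s_0+s_1)+(2N+2)(w_1+w_2): x\in C\cap\mathbb Z^7\}. \tag{4}$$

An integer point of $P$ is *on side $i$* if $z_i=1$. It then has $s_{1-i}=t_{1-i}=0$, and we write $(s,t)$ for $(s_i,t_i)$. With this convention,

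$$\ell_{i,\theta}=\begin{cases}s^2-t+\frac12-(s-\theta)^2&\text{on side }i,\\[2pt] \kappa\left(t-\frac12-(\theta-i)^2\right)&\text{on side }1-i.\end{cases} \tag{5}$$

On side $i$ we thus have $g_i=s^2-t+\frac12$ and $g_{1-i}=\kappa(t-\frac12)$. Since $t=0$ or $t\ge1$, one of these values is at least $\kappa/2$. Hence every integer point of $P$ with $w_1+w_2=1$ is infeasible. Those with $w_1=w_2=1$ are feasible, and each of them costs more than every infeasible one.

We use the tolerance $\epsilon=10^{-3}N^{-6}$, which is less than $\kappa/2$. No infeasible integer point $\bar x$ is accepted even if violation is measured by the gauge centered at an interior point $x_0$. Indeed, some valid inequality $\ell=\ell_{i,\theta}-\Lambda w_r\le0$ has $\ell(\bar x)\ge\kappa/2$ and $\ell(x_0)\ge-82N^4$. The gauge of $\bar x$ is then at least $1+\ell(\bar x)/|\ell(x_0)|\ge1+1/(656N^6)$.

Let $Y$ be the set of integer points of $P$ with $(w_1,w_2)=(0,1)$. For $1\le k\le N$, let $y(i,k)\in Y$ be the point on side $i$ with $(s,t)=(k,k^2)$.

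**Lemma 1.** *Let $x_0$ be an interior point of $C$ with $w_1(x_0)\ge\frac12$.*

*(a) The ESH cuts generated from iterates outside $Y$ hold on all of $Y$.*

*(b) From the iterate $y(i,k)$, ESH generates one cut. On $Y$ it is equivalent to*

$$t\ge s^2+1-(s-k)^2\ \text{ on side }i,\qquad t\le(k-i)^2\ \text{ on side }1-i. \tag{6}$$

*Proof.* Let $\bar x$ be an infeasible iterate, and let $\hat x=(1-\delta)\bar x+\delta x_0$, with $\delta>0$, be the boundary point found by the line search. All constraints are strict at $x_0$, so no constraint of $P$ is active at $\hat x$. If $w_r(\bar x)=1$, then by (3) the two constraints with index $r$ are strict at $\bar x$. By convexity they are strict at $\hat x$.

(a) Here $w_1(\bar x)=1$, so every cut has the form $\ell_{i,\theta}\le\Lambda w_2$ with $\theta\in[0,N]$. By (3), it holds on $Y$.

(b) Here an active constraint has $r=1$. Therefore

$$2N^2\ge\max\{g_0(\hat x),g_1(\hat x)\}=\Lambda w_1(\hat x)\ge\Lambda\delta/2,$$

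and so $\delta\le1/(20N^2)$. We have $g_{1-i}(\bar x)\le\frac14$ and $\ell_{i,k}(\bar x)=\frac12$. Convexity and (3) give

$$g_{1-i}(\hat x)\le\frac{1-\delta}4+\frac1{10}<\frac{1-\delta}2-\frac1{10}\le\ell_{i,k}(\hat x)\le g_i(\hat x).$$

Thus only $g_i\le\Lambda w_1$ is active, and the cut is $\ell_{i,\theta}\le\Lambda w_1$ with $\theta=\theta_i(\hat x)$.

Let $q$ and $d$ be the numerator and denominator of $\theta_i$. The affine function $q-kd$ vanishes at $\bar x$ and has absolute value at most $N$ at $x_0$. Also, $d(\hat x)\ge1-\delta$. Hence

$$|\theta-k|\le\frac{\delta N}{1-\delta}\le\frac1{19N}.$$

It follows that $|(\xi-\theta)^2-(\xi-k)^2|<\frac12$ for every $\xi\in[0,N]$. We apply this to (5) with $\xi=s$ and $\xi=i$. Since $s$, $t$ and $k$ are integers, we obtain (6). ∎

**Theorem 2.** *For every interior point of $C$, and however ties between optimal solutions are broken, ESH solves at least $2N$ MILPs on problem (4).*

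*Proof.* The problem is symmetric in $w_1$ and $w_2$, so we may assume $w_1(x_0)\ge\frac12$. We show that the first iterates in $Y$ are

$$y(0,N),\ y(1,N),\ y(0,N-1),\ y(1,N-1),\ \dots,\ y(0,1),\ y(1,1). \tag{7}$$

Let $Y(i,k)$ be the set of points of $Y$ on side $i$ with $s=k$. These sets are level sets of the objective on $Y$. The list (7) runs through the $2N$ best levels in order of increasing cost.

By (6), every point of the list satisfies the cuts generated from its predecessors. Together with the constraints of $P$, these cuts force $t=k^2$ on $Y(i,k)$. For $k=N$ this follows from $P$ alone. For $k<N$, the cut from $y(i,k+1)$ gives $t\ge k^2$, and the cut from the immediate predecessor of $y(i,k)$ gives $t\le k^2$. The cut from $y(i,k)$ itself then removes the last point of $Y(i,k)$.

Suppose that the iterates in $Y$ so far are exactly the predecessors of $y(i,k)$. By the previous paragraph and Lemma 1(a), the point $y(i,k)$ is the unique best point of $Y$ in the relaxation. This remains so until it becomes the iterate. Until then the relaxation is feasible and its optimal solutions have $w_1+w_2=1$, so the algorithm cannot stop. Induction along (7) completes the proof. ∎

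**Proposition 3.** *Kelley's algorithm, applied to the four nonlinear constraints of (4), solves at most $4\log_2N+13$ MILPs.*

*Proof.* Divide the infeasible integer points of $P$ into four groups according to their side and $(w_1,w_2)$. Consider a group on side $i$ with $w_r=0$.

An iterate with $t\ge1$ violates $g_{1-i}\le\Lambda w_r$. On the group, its gradient cut reads $t\le\frac12$. So there is at most one such iterate.

An iterate with $(s,t)=(k,0)$ violates $g_i\le\Lambda w_r$, and its gradient cut reads $t\ge2ks-k^2+\frac12$. All later iterates in the group with $t=0$ have $s<k/2$. So there are at most $\log_2N+2$ iterates with $t=0$.

Summing over the groups and adding the final MILP gives the bound. ∎

Since ESH is Kelley's algorithm on the gauge [20], these two results show that a change of representation can alter the number of iterations exponentially, even in dimension seven.

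## 4 Central cuts

For $\bar x\notin C$, define

$$K(\bar x)=\{a\in C^\circ:a^T\bar x\ge1\},\qquad D(\bar x)=K(\bar x)-K(\bar x),\qquad v(\bar x)=\operatorname{vol}D(\bar x).$$

The cap $K(\bar x)$ is the closure of the set of cuts that separate $\bar x$. It is a convex body, and $D(\bar x)$ is a convex body symmetric about the origin. ESH chooses a point of the cap that maximizes $a^T\bar x$. We choose one in the middle.

**Definition 4.** Let $\beta\ge2$. A cut $a$ is *$\beta$-central* for $\bar x\notin C$ if

$$a+\tfrac1\beta D(\bar x)\subseteq K(\bar x).$$

Such a cut lies in the interior of $K(\bar x)$. It is therefore valid for $C$ and cuts off $\bar x$.

### 4.1 A representation with central gradient cuts

We use the classical fact that a convex body $K\subseteq\mathbb R^n$ with centroid $a$ satisfies $a-K\subseteq n(K-a)$; see [6].

**Proposition 5.** *The function $\psi_C$ is convex and differentiable on $\mathbb R^n$, and $C=\{x:\psi_C(x)\le0\}$. Its gradient cut at $\bar x\notin C$ is $a^Tx\le1$, where $a$ is the centroid of $K(\bar x)$. This cut is $(n+1)$-central.*

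*Proof.* The integrand in (2) is convex and uniformly Lipschitz in $x$. At any given $x$, it is differentiable for almost all $a$. Thus $\psi_C$ is convex, and dominated convergence allows us to differentiate under the integral. The integrand vanishes identically if $x\in C$, and otherwise it is positive on an open set. This proves the first claim.

Write $K=K(\bar x)$. Then

$$\psi_C(\bar x)+\nabla\psi_C(\bar x)^T(x-\bar x)=\frac1{\operatorname{vol}C^\circ}\int_K(b^Tx-1)\,db=\frac{\operatorname{vol}K}{\operatorname{vol}C^\circ}\,(a^Tx-1).$$

Finally, $K-K=(K-a)+(a-K)\subseteq(n+1)(K-a)$. ∎

### 4.2 Which points a central cut removes

We first show that $v$ has a limited range on points that are not almost feasible.

**Lemma 6.** *Let $0<\epsilon\le1$ and $\lambda=\epsilon/(4\alpha)$. If $\varphi_C(\bar x)\ge1+\epsilon$, then*

$$\lambda(C^\circ-C^\circ)\subseteq D(\bar x)\subseteq C^\circ-C^\circ.$$

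*Proof.* Choose $a^*\in C^\circ$ with $a^{*T}\bar x=\varphi_C(\bar x)$. Every $b\in C^\circ$ satisfies $b^T\bar x\ge-\varphi_C(-\bar x)\ge-\alpha\varphi_C(\bar x)$. Hence

$$\big((1-\lambda)a^*+\lambda b\big)^T\bar x\ge\big(1-\lambda(1+\alpha)\big)\varphi_C(\bar x)\ge\left(1-\tfrac\epsilon2\right)(1+\epsilon)\ge1.$$

So $(1-\lambda)a^*+\lambda C^\circ\subseteq K(\bar x)\subseteq C^\circ$. Taking differences proves the claim. ∎

The next lemma says that a central cut removes only points whose caps are, up to the factor $\beta$, at least as large as its own.

**Lemma 7.** *If $a$ is $\beta$-central for $\bar x$ and cuts off $y$, then $D(\bar x)\subseteq\beta D(y)$. In particular, $v(\bar x)\le\beta^nv(y)$.*

*Proof.* Let $u\in\frac1\beta D(\bar x)$. Both $a+u$ and $a-u$ lie in $C^\circ$. One of them has inner product with $y$ at least $a^Ty>1$, so it lies in $K(y)$. Since $a\in K(y)$ and $D(y)$ is symmetric, we obtain $u\in D(y)$. ∎

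Moreover, it removes only a bounded number of iterates whose caps are of about the same size as its own.

**Lemma 8.** *Let $a,a_1,\dots,a_m$ be $\beta$-central for $\bar x,y^1,\dots,y^m$, respectively. Suppose that*

1. *$a$ cuts off every $y^i$;*
2. *$v(y^i)\le2\beta^nv(\bar x)$ for every $i$;*
3. *$a_i$ does not cut off $y^j$ when $i<j$.*

*Then $m\le\beta^{7n^2}$.*

*Proof.* Let $\|\cdot\|$ be the norm with unit ball $E=\frac1\beta D(\bar x)$. We show that, in this norm, the $a_i$ are close to $a$ and separated from each other. Lemma 7 and the second assumption give

$$E\subseteq D(y^i),\qquad v(y^i)\le2\beta^{2n}\operatorname{vol}E.$$

Let $u=a_i-a$. Both $a_i$ and $a$ lie in $K(y^i)$, so $u\in D(y^i)$ and $E+[-u,u]\subseteq2D(y^i)$. The set $E+[-u,u]$ contains $\lfloor\|u\|\rfloor+1$ translates of $E$ with disjoint interiors. Comparing volumes gives

$$\|a_i-a\|\le\rho:=2^{n+1}\beta^{2n}.$$

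Now let $i<j$. By the third assumption, $a_i$ is not in the interior of $K(y^j)$. On the other hand,

$$a_j+\tfrac1\beta E\subseteq a_j+\tfrac1\beta D(y^j)\subseteq K(y^j).$$

Therefore $\|a_i-a_j\|\ge1/\beta$.

The open balls of radius $1/(2\beta)$ about the $a_i$ are thus disjoint, and they lie in the ball of radius $\rho+1/(2\beta)$ about $a$. Since $\beta\ge2$,

$$m\le(1+2\beta\rho)^n\le\beta^{(3n+4)n}\le\beta^{7n^2}.\qquad∎$$

## 5 Convergence proofs

We analyze the following algorithm. By Proposition 5, Kelley's algorithm applied to $\psi_C$ is a special case.

> **Algorithm 1: Cutting plane algorithm with central cuts**
>
> Set $P_1=P$. For $k=1,2,\dots$:
>
> 1. If $P_k\cap M=\emptyset$, report infeasibility. Otherwise let $x^k$ be the $\preceq$-least point of $P_k\cap M$.
> 2. If $\varphi_C(x^k)\le1+\epsilon$, return $x^k$.
> 3. Choose a $\beta$-central cut $a_k$ for $x^k$ and set $P_{k+1}=P_k\cap\{x:a_k^Tx\le1\}$.

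All cuts are valid. A report of infeasibility is therefore correct, and a returned point lies in $(1+\epsilon)C\cap P\cap M$ and costs at most the optimal value of (1).

The only arithmetic property of $M$ that we need is the mixed-integer Helly theorem.

**Theorem 9** (Hoffman [13]; Averkov and Weismantel [2, Theorem 1.1]). *If finitely many convex subsets of $\mathbb R^n$ have no common point in $M$, then some subfamily of at most $2^p(n-p+1)$ of them has no common point in $M$.*

Recall that $h=2^p(n-p+1)-1$.

**Lemma 10.** *Suppose that Algorithm 1 computes $x^1,\dots,x^{k+1}$. Then there is a set $B_k\subseteq\{1,\dots,k\}$ with $|B_k|\le h$ such that every $x^i$ with $i\le k$ is cut off by some $a_j$ with $j\in B_k$. Any such $j$ satisfies $j\ge i$.*

*Proof.* Let $Q=\operatorname{conv}\{x^1,\dots,x^k\}\subseteq P$ and $H_j=\{x:a_j^Tx\le1\}$. The relaxations are nested, so $x^1\preceq\dots\preceq x^k$. Hence every $x\in Q$ satisfies $x\preceq x^k$. By the choice of $x^k$, it is the only point of $M$ in $Q\cap H_1\cap\dots\cap H_{k-1}$, and it does not lie in $H_k$.

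By Theorem 9, some subfamily of at most $h+1$ of the sets $Q,H_1,\dots,H_k$ has no common point in $M$. This subfamily contains $Q$, because $x^{k+1}$ lies in every $H_j$. Let $B_k$ index its halfspaces. Each $x^i$ with $i\le k$ lies in $Q\cap M$, so it lies outside one of them. Finally, $x^i$ satisfies all cuts $a_j$ with $j<i$. ∎

We can now prove the main result.

**Theorem 11.** *Let $0<\epsilon\le1$. For every polytope $P$, every objective $c$, and every choice of $\beta$-central cuts, Algorithm 1 stops after at most*

$$2+2\left(2nh\,\beta^{7n^2}\log_2\frac{4\alpha}\epsilon\right)^{h}$$

*iterations.*

*Proof.* The idea is to single out, from each starting time, the later iterations whose cap is nearly the smallest seen since that time. There are only logarithmically many of them. We then show that every iteration can be reached from time zero by at most $h$ jumps of this kind.

Suppose that $x^1,\dots,x^{T+1}$ are computed, and write $v_i=v(x^i)$ for $i\le T$. By Lemma 6, these numbers lie in the union of

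$$L=\left\lfloor n\log_2\frac{4\alpha}\epsilon\right\rfloor+1\le2n\log_2\frac{4\alpha}\epsilon$$

intervals of the form $[\omega,2\omega)$. For $0\le m<T$, define

$$J(m)=\Big\{j:\ m<j\le T,\ \ v_j\le\beta^n\min_{m<i\le j}v_i\Big\}.$$

*Step 1: $|J(m)|\le\Gamma:=hL\beta^{7n^2}$.*

Put $u_j=\min_{m<i\le j}v_i$. Fix one of the $L$ intervals $[\omega,2\omega)$ and let $S=\{j\in J(m):u_j\in[\omega,2\omega)\}$. Assume that $S$ is nonempty, and let $k=\max S$.

By Lemma 10, for each $i\in S$ there is a $j\in B_k$ with $i\le j\le k$ such that $a_j$ cuts off $x^i$. Assign $i$ to one such $j$. Since $m<j\le k$, we have $v_j\ge u_k\ge\omega$. Consequently,

$$v_i\le\beta^nu_i<2\beta^n\omega\le2\beta^nv_j.$$

The iterates assigned to a given $j$, taken in their original order, thus satisfy the assumptions of Lemma 8 with $\bar x=x^j$. There are at most $\beta^{7n^2}$ of them, so $|S|\le h\beta^{7n^2}$. Summing over the $L$ intervals completes this step.

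*Step 2: if $0\le m<k\le T$, then $B_k\cap J(m)\ne\emptyset$.*

Let $i$ minimize $v_i$ over $m<i\le k$. By Lemma 10, some $a_j$ with $j\in B_k$ and $i\le j\le k$ cuts off $x^i$. Lemma 7 gives $v_j\le\beta^nv_i$. By the choice of $i$, this implies $j\in J(m)$.

*Step 3: counting the iterations.*

Fix $k\in\{1,\dots,T\}$ and set $j_0=0$. As long as $j_l<k$, use Step 2 to choose $j_{l+1}\in B_k\cap J(j_l)$. The chosen indices increase strictly and belong to $B_k$. The sequence therefore reaches $k$ after at most $h$ steps.

Thus every $k\in\{1,\dots,T\}$ ends a sequence $0=j_0,j_1,\dots,j_r$ with $1\le r\le h$ and $j_{l+1}\in J(j_l)$. The sets $J(m)$ do not depend on $k$. By Step 1, there are at most $\Gamma^r$ such sequences for each $r$. Hence

$$T\le\Gamma+\Gamma^2+\dots+\Gamma^h\le2\Gamma^h.$$

So at most $2\Gamma^h+1$ iterates are computed, and at most one further iteration detects infeasibility. ∎

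**Corollary 12.** *Kelley's algorithm with lexicographic tie-breaking, applied to*

$$\min\{c^Tx:\psi_C(x)\le0,\ x\in P\cap M\},$$

*stops within $O_n(\log^h(4\alpha/\epsilon))$ iterations. It either proves that (1) is infeasible or finds a point of $(1+\epsilon)C\cap P\cap M$ that costs at most the optimal value of (1).*

*Proof.* Apply Theorem 11 with $\beta=n+1$, using Proposition 5. ∎

Here we use the stopping test of Algorithm 1. Since $\psi_C\le\max\{\varphi_C-1,0\}$, the usual test $\psi_C(x^k)\le\epsilon$ is met no later.

**Remark 13.** The tie-breaking rule plays no role when the relaxations have unique optimal solutions. In general it cannot be dropped, whichever cut is chosen in each iteration. Let $C$ be the unit disk, $P=[-2,2]^2$, $p=0$ and $c=0$. A polygon with at most $m$ sides that contains $C$ has a vertex of norm at least $1/\cos(\pi/m)$. A solver that always returns such a vertex causes $\Omega(\epsilon^{-1/2})$ iterations.

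The proof of Theorem 11 also uses that all cuts added during the run are central. Inequalities known in advance can be included in $P$.

## 6 Convex programs represented by barrier functions

Theorem 11 does not require exact centroids. If a barrier for $C$ is available, it suffices to perform the ESH line search, step back slightly into $C$, and use the gradient of the barrier there.

Let $F$ be a $\nu$-self-concordant barrier for $C$, and write $\|u\|_y=(u^T\nabla^2F(y)u)^{1/2}$. We use three standard properties [18, Theorems 4.1.5, 4.1.7 and 4.2.4]. For interior points $y,y'$ of $C$:

- **(F1)** If $\|u\|_y\le1$, then $y+u\in C$.
- **(F2)** $(\nabla F(y')-\nabla F(y))^T(y'-y)\ge\|y'-y\|_y^2/(1+\|y'-y\|_y)$.
- **(F3)** $\nabla F(y)^T(x-y)\le\nu$ for all $x\in C$.

**Proposition 14.** *Let $\bar x\notin C$, $t=\varphi_C(\bar x)$ and $\mu=2\nu+3$. Choose $\tau$ with*

$$\frac{t-1}{4\mu}\le\tau-t\le\frac{t-1}{2\mu}, \tag{8}$$

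*and set $y=\bar x/\tau$. Then*

$$\nabla F(y)^T(x-y)\le\mu \tag{9}$$

*is a $\beta$-central cut for $\bar x$, with $\beta=\mu(4\mu+1)$.*

*Proof.* Let $s(x)=\mu-\nabla F(y)^T(x-y)$ be the slack of (9). We first show that $s$ bounds the slack of every valid inequality.

Let $x\in C$, $d=\|x-y\|_y$ and $y'=(x+y)/2$. By (F3),

$$\nabla F(y')^T(y'-y)=\nabla F(y')^T(x-y')\le\nu.$$

Together with (F2), this gives

$$\nu-\tfrac12\nabla F(y)^T(x-y)\ge\frac{(d/2)^2}{1+d/2}\ge\frac d2-1,$$

that is, $s(x)\ge1+d$. If $\ell$ is affine and nonnegative on $C$, then (F1) gives $\ell(x)-\ell(y)\le d\,\ell(y)$. Hence

$$\ell(x)\le\ell(y)\,s(x)\qquad\text{for all }x\in C. \tag{10}$$

Put $\sigma=s(0)\ge1$ and $a=\nabla F(y)/\sigma$. Then $s(x)=\sigma(1-a^Tx)$, so (9) is the cut $a$, and $a\in C^\circ$. The identity $s(y)=\mu$ reads

$$\tau-a^T\bar x=\mu\tau/\sigma. \tag{11}$$

Choose $a^*\in C^\circ$ with $a^{*T}\bar x=t$. Applying (10) to $\ell(x)=1-a^{*T}x$ at $x=0$ gives $\tau/\sigma\le\tau-t$. By (8) and (11),

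$$a^T\bar x\ge\tau-\mu(\tau-t)\ge1+\frac{t-1}2. \tag{12}$$

On the other hand, $a^T\bar x\le t$, so (11) gives $\sigma\le\mu\tau/(\tau-t)$. For $b\in K(\bar x)$ we have $1-b^Ty\le(\tau-1)/\tau$. Therefore (10) and (8) yield

$$1-b^Tx\le\mu\,\frac{\tau-1}{\tau-t}\,(1-a^Tx)\le\beta(1-a^Tx)\qquad\text{for all }x\in C. \tag{13}$$

Finally, let $b,b'\in K(\bar x)$ and $a'=a+(b'-b)/\beta$. By (13), every $x\in C$ satisfies

$$1-a'^Tx=(1-a^Tx)-\tfrac1\beta(1-b^Tx)+\tfrac1\beta(1-b'^Tx)\ge0,$$

so $a'\in C^\circ$. By (12),

$$a'^T\bar x\ge1+\frac{t-1}2-\frac{t-1}\beta\ge1.$$

Thus $a'\in K(\bar x)$, as Definition 4 requires. ∎

For linear matrix inequalities, and hence for second-order cone constraints, this gives a polynomial running time in the bit model.

**Corollary 15.** *Fix $n$. Let $C=\{x:A_0+\sum_ix_iA_i\text{ is positive semidefinite}\}$, with symmetric $m\times m$ matrices $A_i$ and $A_0$ positive definite. Suppose that $C$ lies between balls of given radii $r$ and $R$ about the origin, and that all data are rational. Then Algorithm 1, with suitably rounded cuts (9), runs in time polynomial in the encoding length and $\log(1/\epsilon)$.*

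*Proof.* The function $F(x)=-\log\det(A_0+\sum_ix_iA_i)$ is an $m$-self-concordant barrier [18, Section 4.3.3]. Thus $\beta=O(m^2)$ in Proposition 14. Membership in $C$ can be tested in polynomial time. This implements the stopping test and lets us find a rational $\tau$ satisfying (8) by bisection. The resulting cut $a$ is rational and computable in polynomial time.

Since $\alpha\le R/r$ and $C^\circ$ contains the ball of radius $1/R$, Lemma 6 shows that $D(\bar x)$ contains the ball of radius $\epsilon r/(2R^2)$. Round $a$ to a point $\tilde a$ of a fixed binary grid, at distance at most $\epsilon r/(4\beta R^2)$. Then $\tilde a-a\in\frac1{2\beta}D(\bar x)$, so $\tilde a$ is $2\beta$-central. It has Euclidean norm at most $1/r$. Its encoding length is therefore polynomially bounded, independently of the iteration.

By Theorem 11 there are polynomially many iterations, so every relaxation has polynomial size. Its $\preceq$-least point is found by solving $n+1$ MILPs with Lenstra's algorithm [16]. ∎

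**Remark 16.** A barrier is not essential. Given a separation oracle for $C$ and the radii $r$ and $R$, the ellipsoid method provides weak separation for $C^\circ$ and for $K(\bar x)$. It then finds a point $a$ and an ellipsoid $E$ centered at the origin with

$$a+E\subseteq K(\bar x)\subseteq a+(n+1)\sqrt n\,E;$$

see [11, Chapter 4, in particular Theorem 4.6.1]. Such an $a$ is $2(n+1)\sqrt n$-central. In particular, Theorem 11 can be used for convex sets described by non-convex differentiable functions, for which [20, Section 6] supplies the separation routine.

## 7 Concluding remarks

The equivalence between ESH and Kelley's algorithm turns the choice of cuts into a choice of representation. We have shown that, with integer variables, this choice decides whether the method is polynomial in fixed dimension. The gauge can need exponentially many MILPs for every interior point. The average $\psi_C$, or any other source of central cuts, needs only polylogarithmically many in $1/\epsilon$.

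These are worst-case statements, and they do not conflict with the good computational results for ESH in [15]. The constants in Theorem 11 are large, and we have not tested the cuts (9) numerically. Some exponential dependence on $p$ is unavoidable [12], but we do not know whether another representation admits an exponent much smaller than $h$.
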